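# On the Hardness of Sequential Majority Bribery with Distance Costs in CP-Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mattei *et al.* [12] and Dorn and Krüger [6] classified bribery of unweighted voters with CP-nets under sequential majority for all of their cost schemes except the distance scheme $C_{\rm DIST}$. We settle this case, for both non-negative and negative bribery. It is polynomial if only independent issues may be bribed. Otherwise it is NP-complete, already for three voters with unit cost factors, a common order of the issues, and at most one parent per issue. The minimum price can always be approximated within a factor of 4, and non-negative bribery with a common order has a polynomial-time approximation scheme. Unless P = NP, the scheme extends neither to two orders nor to negative bribery restricted to dependent issues.

## 1 Introduction

Our starting point is the classification of bribery problems begun by Mattei, Pini, Rossi, and Venable [12] and extended by Dorn and Krüger [6]. In their setting, a group decides on $m$ binary issues. Each voter describes his preferences by a CP-net [3], so his opinion on one issue may depend on the outcome of others. Under *sequential majority* ($SM$), the issues are put to a majority vote one at a time. A briber with a limited budget pays voters to change their CP-nets so that his preferred outcome is chosen.

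Bribery as a computational problem goes back to Faliszewski *et al.* [9]. So does its *negative* version, in which nobody may be bribed into voting for the briber's candidate. For CP-nets, Mattei *et al.* distinguish whether the briber may change independent issues ($IV$), dependent issues ($DV$), or both ($IV+DV$), and they define five cost schemes. Table 1 shows what is known for $SM$.

**Table 1.** Earlier results for $SM$ with unweighted voters, valid for all three bribery actions.

| | $C_{\rm EQUAL}$ | $C_{\rm FLIP}$ | $C_{\rm LEVEL}$ | $C_{\rm ANY}$ | $C_{\rm DIST}$ |
|---|---|---|---|---|---|
| non-negative [12] | NP-c | P | P | P | ? |
| negative [6] | NP-c | P | P | P | ? |

These two question marks are the only ones in the final table of [6]. Under $C_{\rm DIST}$, a voter is paid according to the position that his new top candidate had in his old ranking. For plurality voting this price is a sum of fixed prices per issue, and bribery is easy [6, 12]. Dorn, Krüger, and Scharpfenecker [7] later showed that *destructive* bribery for $SM$ with $C_{\rm DIST}$ is easy too, since it suffices to attack one issue. To our knowledge, the constructive problem has remained open. Distance-based bribery [2] and the approximation of bribery prices [8] have also been studied for explicitly listed rankings, where the difficulty considered here does not arise.

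We show that the polynomial-time results of Table 1 extend to $C_{\rm DIST}$ for the action $IV$ and, unless P = NP, for neither of the other two. The reason is that buying a voter's support on one issue can change what he charges for another. Three voters and one parent per issue suffice for hardness, and neither number can be lowered.

We then ask how much tractability survives for approximate solutions. A factor of 4 is always attainable. If all voters rank the candidates using the same order of the issues, non-negative bribery has a polynomial-time approximation scheme (PTAS). Two lower bounds show where this stops. With two orders, there is a constant factor that is NP-hard to achieve for $DV$ and $IV+DV$. The same holds for negative $DV$ bribery with a single order. Thus the negative restriction, which changes no entry of Table 1, does change approximability.

As defined in [6], $C_{\rm DIST}$ charges only for the new top candidate, so changes that have no bearing on it are free. To show that NP-completeness does not hinge on this feature, we also treat a *strict* variant in which such changes are forbidden.

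Section 2 contains the definitions and the known results we use. Section 3 contains the proofs, and Section 4 collects the results in a table and lists open questions.

## 2 Preliminaries

We use the model of [6].

### 2.1 CP-nets

There are $n$ voters and a set $M$ of $m$ issues, each with values $0$ and $1$. A *candidate* is an assignment $c\in\{0,1\}^M$. The CP-net of a voter consists of an acyclic dependency graph on $M$ and of *cp-statements*. For each issue $X$ and each assignment to its parents, one statement names the preferred value of $X$. The number of parents is bounded by a constant. An issue is *independent* for a voter if it has no parents, and *dependent* otherwise.

A statement *applies at* a candidate $c$ if its parent assignment agrees with $c$. Let $D_v(c)$ be the set of issues on which $c$ contradicts the statement of voter $v$ that applies at $c$. The *top candidate* $t_v$ is the one with $D_v(t_v)=\emptyset$.

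Each voter has an order of the issues in which parents precede their children. We speak of a *common order* if all voters have the same one. If $k$ issues follow $X$ in the order of $v$, then $X$ has *weight* $w_v(X)=2^k$. The voter ranks the candidates by

$$\operatorname{rank}_v(c)=\sum_{X\in D_v(c)}w_v(X).$$

For every $j$, the values of $c$ on the first $j$ issues and the restriction of $D_v(c)$ to these issues determine each other. Hence $c\mapsto D_v(c)$ is a bijection onto the subsets of $M$, and $\operatorname{rank}_v(c)$ is the number of candidates ranked above $c$. Moreover, if $X$ is the first issue on which $c$ and $t_v$ differ, then

$$w_v(X)\le \operatorname{rank}_v(c)<2w_v(X).\tag{1}$$

### 2.2 Voting

For $SM$ we are given an order $\mathcal O$ in which parents precede their children in every CP-net. The issues are decided in this order, and each voter votes according to the values already chosen.

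After renaming values, the briber's candidate is $p=(1,\dots,1)$. The statements that apply at $p$ are called *decisive*. A voter *opposes* $X$ if his decisive statement for $X$ prefers $0$. His top candidate is $p$ exactly if he opposes no issue.

As in [6], $p$ needs a strict majority on each issue. Thus $p$ wins if and only if every issue has at most

$$\tau=\lfloor (n-1)/2\rfloor$$

opponents. In all our reductions $n$ is odd, so the lower bounds do not depend on the treatment of ties.

### 2.3 Bribery

A *bribery* flips a set of cp-statements. The action $A\in\{IV,DV,IV+DV\}$ specifies which issues of a voter are *changeable*: the independent ones, the dependent ones, or all. Parents, $t_v$, $D_v$, and $\operatorname{rank}_v$ always refer to the CP-nets of the input.

Each voter has a positive integer cost factor $Q[v]$. If $c_v$ is his top candidate after the bribery, then under $C_{\rm DIST}$ he receives $Q[v]\operatorname{rank}_v(c_v)$. We say that $v$ *deviates* on the issues in $D_v(c_v)$. A deviation on $X$ contributes $Q[v]w_v(X)$ to the price.

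> **$(SM,A,C_{\rm DIST})$-Bribery**
>
> **Given:** The CP-nets and orders of $n$ voters, the order $\mathcal O$, the cost factors $Q$, and a budget $\beta$.
>
> **Question:** Is there a bribery with action $A$ and total price at most $\beta$ after which $p$ wins?

In the *negative* version, we also require $c_v\ne p$ whenever $t_v\neq p$. A bribery is *successful* if it makes $p$ win and, in the negative version, meets this requirement. We write OPT for the least price of a successful bribery. Both versions are in NP.

In the *strict variant*, the briber may flip only statements of $v$ that apply at the resulting top candidate $c_v$. Prices are unchanged. This variant is meant only where we say so.

**Example 1.** A voter has two issues, $X$ before $Y$. He prefers $X=0$, and he wants $Y$ to differ from $X$. His ranking is $01,00,10,11$, and he opposes both issues. With cost factor 1, ending his opposition to $X$ costs 2. Ending his opposition to $Y$ costs nothing, because the decisive statement for $Y$ does not apply at $01$. Ending both costs 3. In the strict variant, the three prices are 2, 3, and 3. In neither case are they additive.

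Besides the NP-completeness of 3-SAT, we use the following results.

**Gap 3-SAT (Feige [10]).** Consider formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. There is a constant $\delta\in(0,1)$ such that it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least a $\delta$-fraction of the clauses.

**Set Cover (Dinur and Steurer [5]).** For every $\varepsilon>0$, it is NP-hard to approximate Set Cover on $r$ elements within $(1-\varepsilon)\ln r$.

**Submodular Cover (Wolsey [13]).** Let $f$ be a monotone, submodular, integer-valued function on the subsets of a set of priced items. Suppose that $f(\emptyset)=0$ and $f\le d$ on singletons. Then the greedy algorithm finds a set maximizing $f$ whose price is at most $1+\ln d$ times the least price of such a set.

## 3 Computational Complexity of Bribery with Distance Costs

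### 3.1 Basic tools and tractable cases

We first describe briberies by their top candidates alone. A candidate $c$ is *admissible* for $v$ if all issues in $D_v(c)$ are changeable for $v$. Define

$$B_v(c)=\{X : c(X)=0\text{, and }c(Y)=1\text{ for all parents }Y\text{ of }X\text{ in the CP-net of }v\}.$$

A voter with top candidate $c$ *blocks* the issues in $B_v(c)$.

**Lemma 1.** *Let $A\in\{DV,IV+DV\}$. Candidates $(c_v)_v$ are the top candidates of a bribery that makes $p$ win if and only if each $c_v$ is admissible and each issue lies in at most $\tau$ of the sets $B_v(c_v)$.*

*Proof.* To make $c_v$ the top candidate, the briber must flip, among the statements that apply at $c_v$, exactly those of the issues in $D_v(c_v)$. This is possible if and only if $c_v$ is admissible.

If the decisive statement of $X$ applies at $c_v$, then after the bribery $v$ opposes $X$ exactly if $X\in B_v(c_v)$. If it does not apply, then $X$ is dependent and $X\notin B_v(c_v)$. The statement can then be made to prefer $1$ without affecting $c_v$. ∎

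The next lemma reduces the number of cases for our lower bounds. Its first construction is the gadget issue of [7]. Its second follows the padding that Dorn and Krüger [6] use for Negative Optimal Lobbying.

**Lemma 2.** *Consider a non-negative $IV+DV$ instance with odd $n\ge3$ and at most one parent per issue. For either action $DV$ or $IV+DV$, and either the non-negative or the negative version, one can construct in polynomial time an instance with the same OPT. It has at most four more issues, at most one parent per issue, and the same voters, cost factors, and number of distinct voter orders. The same holds in the strict variant.*

*Proof.* New issues are placed at the front of all orders, which preserves the old weights.

To pass to $DV$, add an independent issue $R$ on which everybody prefers $1$. Every formerly independent issue gets the parent $R$, with its old preference for $R=1$ and the opposite one for $R=0$. Now all old issues are changeable, and $R$ equals $1$ in every admissible candidate. The statements for $R=0$ affect neither the price nor the victory of $p$, so OPT is unchanged.

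To pass to the negative version, after the previous step if needed, split the voters into groups of sizes $\tau,\tau,1$. Add independent issues $Z_1,Z_2,Z_3$ without children, where exactly the voters of group $i$ prefer $Z_i=0$. A successful bribery of the old instance still makes $p$ win, and it leaves nobody with top candidate $p$. Conversely, deleting all flips on the $Z_i$ from a successful bribery of the new instance gives one for the old instance at no higher price. ∎

Replacing the prices by additive ones gives our first result. The additive problem is essentially the case $C_{\rm ANY}$ solved in [6, 12]. We include the short argument.

**Theorem 3.** *The following hold for both non-negative and negative $(SM,A,C_{\rm DIST})$-Bribery.*

*(a) The problem is in P if $A=IV$, if no CP-net has a dependency, or if $n\le2$.*

*(b) For every $A$, one can compute in polynomial time a successful bribery of price at most $4\,\mathrm{OPT}$, or decide that no successful bribery exists.*

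*Proof.* Give the decisive statement of $v$ for $X$ the *additive cost* $Q[v]w_v(X)$ if it applies at $t_v$, and $0$ otherwise. We look for a successful bribery that flips only decisive statements and has least additive cost.

Let $o_{v,X}\in\{0,1\}$ indicate that $v$ opposes $X$ afterwards. This variable is fixed if $X$ is not changeable for $v$. We require $\sum_v o_{v,X}\le\tau$ for each $X$. In the negative version, we also require $\sum_Xo_{v,X}\ge1$ for each $v$ with $t_v\ne p$. The objective is linear, and the constraint matrix is a submatrix of the incidence matrix of a bipartite graph. It is therefore totally unimodular, and we find an optimal bribery $F$ in polynomial time. Success depends only on the decisive statements, so $F$ exists whenever some successful bribery does.

(a) The statement of an independent issue is decisive and applies at every candidate. In the first two cases, price and additive cost therefore coincide. If $n\le2$, then $\tau=0$, so every voter must end with top candidate $p$. It remains to check that this is permitted and affordable.

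(b) Consider any set of flips for a voter $v$. If none of the flipped statements applies at $t_v$, then both the price and the additive cost of the decisive flips are $0$. Otherwise, let $X$ be the first issue whose statement applying at $t_v$ is flipped, and put $\lambda=Q[v]w_v(X)$.

By (1), the price lies in $[\lambda,2\lambda)$. The additive cost of the decisive flips is less than $2\lambda$, since no issue before $X$ contributes to it. If all flips are decisive, this cost is also at least $\lambda$.

Consequently, the decisive part of an optimal bribery has additive cost at most $2\,\mathrm{OPT}$, and so has $F$. The price of $F$ is at most twice its additive cost. ∎

### 3.2 Results for three voters

In all constructions, an issue is independent with preferred value $1$ for a voter unless we specify otherwise. We say that $Y$ *negates* $X$ for $v$ if $X$ is its only parent and its preferred value is $1-X$, as in Example 1. Then $v$ opposes $Y$. As long as he does not deviate on $Y$, he blocks $Y$ exactly if $c_v(X)=1$.

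The idea of the next reduction is to exhaust the budget with payments that cannot be avoided. The briber can choose only who receives them, and this choice determines whether the remaining issues can be won for free.

**Theorem 4.** *For $A\in\{DV,IV+DV\}$, non-negative and negative $(SM,A,C_{\rm DIST})$-Bribery are NP-complete. This holds even for three voters with unit cost factors, a common order, and at most one parent per issue.*

*Proof.* By Lemma 2, it suffices to treat non-negative bribery with $IV+DV$. We reduce from 3-SAT with three literals per clause. The voters are $v_1,v_2,v_3$, so $\tau=1$. There are three kinds of issues.

- **Keys.** For each variable $x$ there is an independent issue $K_x$, on which $v_1$ and $v_2$ prefer $0$. For each clause $\gamma$ there is an independent issue $K_\gamma$, on which all three voters prefer $0$.
- **Mirrors.** For each key $K$ and each $a\in\{1,2,3\}$ there is an issue $K^a$ that negates $K$ for $v_a$.
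- **Links.** For each clause $\gamma$ and each $a\in\{1,2,3\}$ there is an issue $Y_{\gamma,a}$. For $v_a$, it negates $K_\gamma^a$. Let $b=2$ if $a=1$, and $b=1$ otherwise. For $v_b$, the link negates the issue given in the following table.

| $a$-th literal of $\gamma$ | $b=1$ | $b=2$ |
|---|---|---|
| $x$ | $K_x^1$ | $K_x$ |
| $\neg x$ | $K_x$ | $K_x^2$ |

The common order, which also serves as $\mathcal O$, lists the keys, then the mirrors, and then the links. The budget is

$$\beta=\sum_x w(K_x)+2\sum_\gamma w(K_\gamma).$$

It has $O(m)$ bits, so the construction takes polynomial time.

In a successful bribery, at least one of $v_1,v_2$ deviates on each $K_x$, and at least two voters deviate on each $K_\gamma$. This already costs $\beta$. Hence the top candidates of a successful bribery within the budget have the following form:

1. Exactly one of $v_1,v_2$ deviates on each $K_x$.
2. Exactly two voters deviate on each $K_\gamma$.
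3. There are no other deviations.

Conversely, all top candidates of this form are admissible and cost $\beta$.

Call $x$ *true* if it is $v_1$ who deviates on $K_x$. Call the $a$-th literal of $\gamma$ *selected* if $v_a$ is the voter who does not deviate on $K_\gamma$. The top candidates satisfying 1–3 then correspond bijectively to the truth assignments together with one selected literal per clause.

For such top candidates, every key is blocked by exactly one voter, and every mirror by at most one. Consider a link $Y_{\gamma,a}$. Voter $v_a$ blocks it exactly if he has $K_\gamma^a=1$, that is, if the $a$-th literal is selected. By the table, its parent for $v_b$ has value $1$ exactly if this literal is false, and precisely then does $v_b$ block it. The third voter does not block it.

By Lemma 1, $p$ can be made to win with these top candidates if and only if no selected literal is false. Such a choice exists if and only if the formula is satisfiable. ∎

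### 3.3 Results for a common order

Once a voter deviates on an issue, all issues far behind it are cheap by comparison. With a common order, we can therefore cut the issues into short intervals and treat these separately. We choose the cuts by the shifting technique of Baker [1] and of Hochbaum and Maass [11].

**Theorem 5.** *Non-negative $(SM,A,C_{\rm DIST})$-Bribery with a common order has a PTAS, for every action $A$ and arbitrary cost factors. For each integer $h\geq1$, a successful bribery of price at most $(1+4/h)\mathrm{OPT}$ can be found, if one exists, in time $(2n+2)^h$ times a polynomial in $h$ and the input size.*

*Proof.* By Theorem 3 we may assume $A\ne IV$, so all unchangeable issues are independent. Number the issues $1,\dots,m$ along the common order, and let $w_j=2^{m-j}$. Whether $j\in B_v(c)$ depends only on the first $j$ values of $c$. Let $U_v$ be the set of unchangeable issues on which $v$ prefers $0$. Then $U_v\subseteq B_v(c)$ for every admissible $c$.

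Fix a shift $\sigma\in\{0,\dots,h-1\}$. A *cut* is an index $b$ with $1\le b<m$ and $b\equiv\sigma \pmod h$. Cutting after these indices divides the issues into intervals of length at most $h$. For an interval $I=[a,b]$, put $\theta_I=w_b$ if $b<m$, and $\theta_I=0$ otherwise. Thus $\theta_I$ is at least the total weight of the issues after $I$.

An *option* of $v$ in $I$ is a set $D\subseteq I$ of issues changeable for $v$. Let $c^D$ be the candidate with $D_v(c^D)=D$. The option *blocks* $B_v(c^D)\cap I$. Its *charge* is $0$ if $D=\emptyset$, and otherwise

$$Q[v]\Big(\sum_{j\in D}w_j+\theta_I\Big).$$

A *plan* chooses one option for each voter and each interval, such that no issue is blocked by more than $\tau$ options.

The choices in different intervals do not constrain each other. In each interval we run a dynamic program over the voters, storing the least charge for each vector of blocking counts. There are at most $(n+1)^h$ such vectors and $2^h$ options per voter. Trying all shifts, we find a plan of least total charge within the stated time.

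*From a plan to a bribery.* If all options of $v$ are empty, put $c_v=t_v$. Otherwise, let $I=[a,b]$ be the first interval in which his option $D$ is nonempty. Let $c_v$ agree with $c^D$ up to issue $b$. After $b$, give every changeable issue the value $1$ and every other issue its preferred value.

This candidate is admissible, and its price is at most the charge of $D$. Up to issue $b$, it blocks exactly what the options of $v$ block. After $b$, it blocks only issues of $U_v$, which his options block as well. By Lemma 1 we obtain a successful bribery whose price is at most the charge of the plan.

*From a bribery to a plan.* Let $(c_v)_v$ be the top candidates of an optimal bribery. If $c_v=t_v$, give $v$ only empty options. Otherwise, let $\ell$ be his first deviation, and let $I_0$ be the interval containing it. Choose his options as follows.

- Before $I_0$, choose the empty option.
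- In $I_0$, choose $D_v(c_v)\cap I_0$.
- In each later interval $I=[a,b]$, choose the option $D$ for which $c^D$ equals $1$ on all changeable issues of $I$.

Up to the end of $I_0$, these options block the same issues as $c_v$. An option of the third kind blocks only $U_v\cap I\subseteq B_v(c_v)$. Hence we have a plan.

An option of the third kind has charge at most $Q[v](w_a+\dots+w_b+w_b)=Q[v]w_{a-1}$, and $a-1$ is a cut with $a-1\ge\ell$. The total charge of $v$ is therefore at most

$$Q[v]\Big(\operatorname{rank}_v(c_v)+2\sum_{\text{cuts }b\ge\ell}w_b\Big).$$

Each index is a cut for at most one shift, and $\sum_{b\ge\ell}w_b<2w_\ell\le2\operatorname{rank}_v(c_v)$. Averaged over the $h$ shifts, the charge of the plan is thus at most $(1+4/h)\mathrm{OPT}$. ∎

**Remark.** With a common order and a budget $\beta\ge1$, deviations are affordable only on the last $\lfloor\log_2\beta\rfloor+1$ issues. The blocking counts of earlier issues are fixed, so the dynamic program on this one interval decides the problem exactly. For polynomially bounded budgets, this takes quasi-polynomial time. With individual orders, even a linear budget is hard, as we show next.

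### 3.4 Results for several orders and for the negative case

Let $\varepsilon_0=\delta/64$, where $\delta$ is the constant of Gap 3-SAT. In both reductions the formula has $q$ clauses and $s=3q/5$ variables. An *occurrence* is a pair $o=(\gamma,\ell)$ of a clause and one of its literals.

**Theorem 6.** *For $A\in\{DV,IV+DV\}$, it is NP-hard to approximate non-negative or negative $(SM,A,C_{\rm DIST})$-Bribery within $1+\varepsilon_0$. This holds with at most one parent per issue, under either of the following restrictions:*

*(a) the voters use only two distinct orders, and cost factors are arbitrary;*

*(b) all cost factors are 1, and orders are arbitrary.*

*Under (b), the decision problem is NP-complete even for $\beta\le32m$.*

*Proof.* By Lemma 2, we consider only non-negative bribery with $IV+DV$. There is a key $K_x$ for each variable, a key $K_\gamma$ for each clause, and a link $Y_o$ for each occurrence. The order $\mathcal O$ lists the keys first. We create the following *main voters*.

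- For each literal $\ell\in\{x,\neg x\}$, voter $u_\ell$ prefers $0$ on his key $K_x$. His links are the $Y_o$ for the occurrences $o$ of $\ell$. For him, they negate $K_x$.
- For each occurrence $o=(\gamma,\ell)$, voter $z_o$ prefers $0$ on his key $K_\gamma$. For him, his link $Y_o$ negates $K_\gamma$.

We add $2s+3q+1$ *padding voters* without dependencies, so that $\tau=2s+3q$. Each key and each link has two or three opponents among the main voters. We choose the preferences of the $\tau+1$ padding voters so that it has exactly $\tau+1$ opponents in total.

We now choose orders and cost factors such that, for some $W$:

1. A main voter's deviation on his key costs $W$.
2. A main voter's deviation on one of his links costs at least $W/32$.
3. A padding voter's deviation on a key or link costs at least $2W$.

For (a), let $W=2^m$. In the first order, each $K_x$ is immediately followed by the five links of $x$. In the second, each $K_\gamma$ is immediately followed by the three links of $\gamma$. The voters $z_o$ use the second order, and all others use the first. A main voter $v$ with key $K$ gets $Q[v]=W/w_v(K)$. A padding voter gets the factor $2W$.

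For (b), let $W=32$ and add six dummy issues, which nobody opposes. (Dummy issues are used to scale $C_{\rm DIST}$ in [7] as well.) The order of $u_\ell$ ends with $K_x$ and the five links of $x$. The order of $z_o$ ends with $K_\gamma$, the three links of $\gamma$, and two dummies. The order of a padding voter ends with the six dummies.

*Suppose the formula is satisfiable.* Fix a satisfying assignment, and select one true occurrence in each clause. Let $u_\ell$ deviate on his key if $\ell$ is false, and let $z_o$ deviate on his key if $o$ is selected. Make no other deviations. Each key is then blocked by $\tau$ voters. The link of $o=(\gamma,\ell)$ is blocked by $\tau-1$ padding voters and by at most one of $u_\ell$ and $z_o$. By Lemma 1, $\mathrm{OPT}\le(s+q)W$.

*Suppose every assignment violates at least $\delta q$ clauses.* Take any successful bribery. On each key, at least one of its opponents deviates, at a cost of at least $W$. Call the key *regular* if exactly one opponent deviates on it and he is a main voter. An irregular key costs at least $2W$.

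Define an assignment as follows. If $K_x$ is regular, the literal whose voter deviates on $K_x$ is false. Otherwise, set $x$ arbitrarily.

Consider a violated clause $\gamma$ whose own key and three variable keys are regular. For one of its occurrences $o=(\gamma,\ell)$, voter $z_o$ has $K_\gamma=1$. Since $\ell$ is false, the key of $u_\ell$ has value $1$ as well. Each of the $\tau+1$ opponents of $Y_o$ therefore blocks it unless he deviates on it. So one of them deviates, and $Y_o$ costs at least $W/32$.

Let $k$ be the number of irregular keys, and let $f$ be the number of links that cost at least $W/32$. A key concerns at most five clauses and a link concerns one, so $5k+f\ge\delta q$. The price is at least

$$(s+q)W+kW+\frac{fW}{32}\;\ge\;(s+q)W+\frac{\delta qW}{32}\;>\;(1+\varepsilon_0)(s+q)W,$$

where the last step uses $s+q<2q$. In case (b), the threshold $(s+q)W$ is at most $32m$. ∎

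In this proof, the second order brings the three links of a clause close together. In negative bribery, the prohibition on voting for $p$ can connect distant issues instead. A voter who gives up his last objection to $p$ has to raise another one.

**Theorem 7.** *It is NP-hard to approximate negative $(SM,DV,C_{\rm DIST})$-Bribery with arbitrary cost factors within $1+\varepsilon_0$, even with a common order and at most one parent per issue.*

*Proof.* The common order, which also serves as $\mathcal O$, starts with two issues $R$ and $Z$. It continues with the variable keys $K_x$, each immediately followed by its five links $Y_o$. It ends with an issue $L_\gamma$ for each clause. Put $W=2^m\lceil192/\delta\rceil$. The voters are as follows.

- For each literal $\ell\in\{x,\neg x\}$, voter $u_\ell$ prefers $Z=0$. For him, $K_x$ negates $R$, and the links of the occurrences of $\ell$ negate $K_x$. His cost factor is $W/w(K_x)$.
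- For each occurrence $o=(\gamma,\ell)$, voter $z_o$ has two dependent issues. The link $Y_o$ negates $R$. The issue $L_\gamma$ has the parent $R$, and its preferred value equals the value of $R$. His cost factor is 1.
- There are $2s+3q+1$ padding voters without dependencies and with cost factor 1, so $\tau=2s+3q$. Each key and each link is opposed by $\tau-1$ of them, and each $L_\gamma$ by $\tau-2$ of them.

Under $DV$, the padding voters cannot be bribed, and $R$ always equals $1$. The $2s\le\tau$ literal voters always block $Z$, so they never have top candidate $p$. Voter $z_o$ initially blocks only $Y_o$. He can be given any values on $Y_o$ and $L_\gamma$, and all his other values stay $1$. The negative restriction therefore says precisely that he must block $Y_o$ or $L_\gamma$.

*Suppose the formula is satisfiable.* Fix a satisfying assignment. For each false literal $\ell$, let $u_\ell$ deviate on his key. For each false occurrence $o$, give $z_o$ the values $Y_o=1$ and $L_\gamma=0$. Every key and every link is now blocked by $\tau$ voters. Each clause has at most two false occurrences, so $L_\gamma$ is blocked by at most $\tau$ voters. Hence

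$$\mathrm{OPT}\le sW+3q\,2^m\le sW+\delta qW/64.$$

*Suppose every assignment violates at least $\delta q$ clauses.* In a successful bribery, each key has a deviation by one or both of its literal voters, and it costs $W$ or $2W$ accordingly. Define regular keys and an assignment as in Theorem 6.

Let $\gamma$ be a violated clause whose three variable keys are regular. At most two of its voters $z_o$ block $L_\gamma$. So for some occurrence $o=(\gamma,\ell)$, voter $z_o$ blocks $Y_o$. Together with the padding voters, this makes $\tau$ blockers, and $u_\ell$ must not block $Y_o$. Since $\ell$ is false, the key of $u_\ell$ has value $1$. He must therefore deviate on $Y_o$, at a cost of at least $W/32$.

Counting as in Theorem 6 gives $\mathrm{OPT}\ge sW+\delta qW/32$. The ratio of the two bounds exceeds $1+\varepsilon_0$, because $s+\delta q/64<q$. ∎

### 3.5 Results for the strict variant

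For $IV$, the strict variant is the same problem as before, so it is in P. For the other actions, a decisive statement can now be flipped only if all parents of its issue have value $1$ in the new top candidate. Every flip is a deviation and has to be paid for.

**Theorem 8.** *Theorem 4 also holds in the strict variant.*

*Proof.* We again use Lemma 2, and we modify the construction of Theorem 4. For each link and each voter $v_i$ for whom it has a parent, replace a parent key $K$ by its mirror $K^i$, and a parent mirror $K^i$ by its key $K$. Raise the budget to $\beta'=\beta+\sum_{\gamma,a}w(Y_{\gamma,a})$.

Each link has two opponents, so the decisive statement of at least one of them must be flipped and paid for. Together with the unavoidable deviations on the keys, this costs $\beta'$. A successful bribery within the budget thus consists of key deviations as in items 1 and 2 of Theorem 4, of one such flip per link, and of nothing else. Every strict bribery of this form is successful and costs $\beta'$.

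Interpret the key deviations as before. After the exchange of parents, the parent of $Y_{\gamma,a}$ has value $1$ for $v_a$ exactly if the $a$-th literal is not selected. It has value $1$ for $v_b$ exactly if this literal is true. The required flip is therefore permitted unless the literal is both selected and false. Links have no children, so their flips do not interfere with each other. A successful bribery within the budget exists if and only if the formula is satisfiable. ∎

For approximation, the strict variant is harder. One expensive parent can unlock many cheap children, which brings the problem close to Optimal Lobbying [4].

**Theorem 9.** *Consider the strict variant with $A\in\{DV,IV+DV\}$.*

*(a) For every $\varepsilon>0$, it is NP-hard to approximate non-negative or negative bribery within $(1-\varepsilon)\ln m$. This holds even with unit cost factors, a common order, and at most one parent per issue.*

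*(b) Non-negative bribery can be approximated within $2(1+\ln m)$ in polynomial time.*

*Proof.* (a) By Lemma 2, we consider non-negative bribery with $IV+DV$. Take a Set Cover instance with $r$ elements and $\nu$ distinct nonempty sets, in which element $e$ lies in $d_e\ge1$ sets. Let $g=\lceil\log_2(\nu+1)\rceil\le r$. The common order consists of an issue $K'$, then $g$ dummies, an issue $K$, another $g$ dummies, and an issue $E_e$ for each element. There are $2\nu+1$ voters.

- For each set $S$, a *set voter* prefers $K=0$. For him, $E_e$ negates $K$ for all $e\in S$.
- There are $\nu$ padding voters who prefer $K'=0$. Each $E_e$ negates $K'$ for exactly $\nu+1-d_e$ of them.
- The last voter opposes nothing.

Thus $\tau=\nu$. The issues $K$ and $K'$ have $\nu$ opponents each, and each $E_e$ has $\nu+1$.

Given a cover by $k$ sets, bribe their voters to have top candidate $p$. This is successful and costs at most $k(w(K)+2^r)\le k(1+1/\nu)w(K)$.

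Conversely, take a successful bribery of price $P$. If $P<\nu w(K)$, then nobody deviates on $K'$, since $w(K')>\nu w(K)$. No padding voter can then give up his opposition to an issue $E_e$. For each $e$, some set voter must do so, and he has to deviate on $K$. These set voters form a cover of size at most $P/w(K)$. If $P\ge\nu w(K)$, all sets together form such a cover.

A $\rho$-approximation for bribery therefore yields a $\rho(1+1/\nu)$-approximation for Set Cover. We have $m\le3r+6$, including the issues added by Lemma 2. Instances with bounded $\nu$ or $r$ can be solved exactly, so the claim follows from [5].

(b) For a voter $v$ and an issue $X$, let $c_{v,X}$ agree with $t_v$ before $X$ in his order. From $X$ on, it has value $1$ on the changeable issues and the preferred value on the others. The strict bribery that leads to $c_{v,X}$ costs less than $2Q[v]w_v(X)$. It creates no new opposition, since it flips statements only towards $1$. Let $S_{v,X}$ be the set of issues on which it ends the opposition of $v$.

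Any admissible candidate $c$ without a deviation before $X$ satisfies $c\le c_{v,X}$ coordinatewise. If the strict bribery leading to $c$ ends the opposition to $Y$, then $Y$ and its parents equal $1$ in $c$. They then equal $1$ in $c_{v,X}$ too, and so $Y\in S_{v,X}$. In particular, the sets $S_{v,X}$ of one voter are nested.

Let $\Delta_Y$ be the number of opponents of $Y$ in excess of $\tau$, or $0$ if there is no excess. Give the item $(v,X)$ the price $Q[v]w_v(X)$. For a set $T$ of items, define

$$f(T)=\sum_{Y\in M}\min\Big\{\Delta_Y,\ \big|\{v: Y\in S_{v,X}\text{ for some }(v,X)\in T\}\big|\Big\}.$$

This function is monotone and submodular, and it is at most $m$ on singletons. The first deviations of the voters in an optimal bribery form a set of items of value $\sum_Y\Delta_Y$. By (1), its price is at most OPT. By [13], the greedy algorithm reaches the same value at a price of at most $(1+\ln m)\mathrm{OPT}$. For each voter with a chosen item, take his earliest one, $(v,X)$, and bribe him to $c_{v,X}$. This bribery is successful and costs at most twice as much. ∎

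## 4 Results and discussion

Table 2 lists the results. Its first row fills the two open entries of Table 1.

**Table 2.** Bribery for $SM$ with $C_{\rm DIST}$ and unweighted voters. Rows hold for both non-negative and negative bribery unless stated otherwise. Lower bounds on approximation assume P ≠ NP.

| | $IV$ | $DV$ | $IV+DV$ | Theorems |
|---|---|---|---|---|
| decision problem | P | NP-c | NP-c | 3, 4 |
| approximation, all instances | exact | factor 4 | factor 4 | 3 |
| common order, non-negative | exact | PTAS | PTAS | 5 |
| common order, negative | exact | no PTAS | PTAS open | 7 |
| two orders | exact | no PTAS | no PTAS | 6 |
| unit cost factors, arbitrary orders | exact | no PTAS | no PTAS | 6 |
| strict variant, decision problem | P | NP-c | NP-c | 8 |
| strict variant, best ratio, non-negative | exact | $\Theta(\log m)$ | $\Theta(\log m)$ | 9 |

The known polynomial-time algorithms for $SM$ rely on each decisive statement having a price of its own. The proof of Theorem 3 shows that $C_{\rm DIST}$ is within a factor of two of such a scheme for flips of decisive statements. Theorem 4 shows that this small departure already causes NP-completeness. How well it can be controlled depends on whether the voters agree on the order of the issues, and on whether the bribery has to be negative.

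Several questions remain. We do not know whether negative $IV+DV$ bribery with a common order has a PTAS. The proof of Theorem 7 does not apply there, because a voter can move his objection to any issue. We also do not know the best approximation ratio between $1+\varepsilon_0$ and $4$, or whether a common order admits a pseudo-polynomial algorithm.
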